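# A (3/2+ε)-Approximation for Bin Packing with Bertsimas & Sim Robust Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Bin Packing when the item sizes lie in intervals and each bin must withstand any $\Gamma$ of its items reaching their upper bounds. For every fixed $\varepsilon>0$ we give a polynomial-time $(3/2+\varepsilon)$-approximation algorithm, with the integer $\Gamma\ge1$ part of the input. To our knowledge the best previous ratio was $4.5$, and no ratio below $3/2$ is possible unless P = NP. We also show that, if P ≠ NP, the best asymptotic ratio is $1+\Theta(1/\Gamma)$.

## 1. Introduction and Motivation

We consider problems with many knapsack constraints whose coefficients are subject to interval uncertainty. In the model of [Bertsimas and Sim(2003)], a *level of conservatism* $\Gamma$ bounds the number of coefficients that deviate from their nominal values. The model is attractive because it often preserves the complexity of the nominal problem. In particular, for a binary minimization problem with uncertain costs, exact and approximation algorithms carry over to the robust counterpart.

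This principle was extended to constraints in [Álvarez-Miranda et al.(2013)]. A robust knapsack constraint on $m$ variables is a union of $m-\Gamma+2$ nominal ones, so a problem with $L$ such constraints, on disjoint sets of variables, reduces to $(m-\Gamma+2)^L$ nominal problems. That number is polynomial for fixed $L$. In packing, location and routing, however, there is one constraint for each bin, facility or vehicle. The reduction then no longer tells us whether the robust problem is as approximable as the nominal one.

The basic problem of this kind is Robust Bin Packing, for which exact methods are studied in [Song et al.(2018)]. Approximation ratios of $2\Gamma$ and $4.5$ were obtained in [Bougeret et al.(2022)], where it is also shown that no asymptotic approximation scheme exists for $\Gamma=1$ unless P = NP. The case $\Gamma=1$ is Bin Packing with Fragile Objects, for which a 2-approximation appears in [Bansal et al.(2009)]. We know of no better ratios for general instances. The approximation scheme of [Bougeret et al.(2021)] for robust makespan does not apply, since it would overfill the bins.

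**Our Contribution** We show that Robust Bin Packing has the same approximation threshold as its nominal version. For every fixed $\varepsilon>0$, one can compute in polynomial time a feasible packing with at most

$$\min\left\{\Big(\frac32+\varepsilon\Big)OPT,\ \ \Big(1+\frac{1}{\max\{2,\Gamma-1\}}+\varepsilon\Big)OPT+C_\varepsilon\right\}$$

bins, where $C_\varepsilon$ depends only on $\varepsilon$ (Theorem 1). Unless P = NP, for every fixed $\Gamma$ the absolute ratio cannot be below $3/2$ and the asymptotic ratio cannot be below $1+1/(2\Gamma)$ (Theorem 2). Thus a high level of conservatism makes the problem asymptotically easier, although no fixed level admits an asymptotic scheme.

We regard the nominal constraints of the decomposition as *types* of bins, and we attach a *scale* to each item. In types far from its scale, the size of an item behaves in one of two simple ways (Lemma 1). We then solve subproblems with few bins (Lemma 2) and subproblems whose types are within a constant factor of each other (Lemma 3). The main step shows that every instance splits into such subproblems, linked by a single counter (Lemma 4). The product over all constraints is thereby replaced by a shortest path computation.

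Several tools are borrowed. We use the rounding of sparse fractional assignments [Lenstra et al.(1990)], linear grouping [Fernandez de la Vega and Lueker(1981)] and shifting [Hochbaum and Maass(1985)]. The idea of repacking into bins that either have slack or can be found by matching comes from work on vector packing [Bansal et al.(2016)].

The result is theoretical: the degree of the polynomial grows very quickly with $1/\varepsilon$.

## 2. Main Results

We are given an integer $\Gamma\ge1$ and items $j\in J=\{1,\dots,n\}$ with rational intervals $[b_j,b_j+\delta_j]\subseteq[0,1]$. We call $p_j=b_j+\delta_j$ the *peak* of $j$. A set $S$ of items is *feasible* if

$$\sum_{j\in S}b_j+\beta(S)\le1,$$

where the protection function $\beta(S)$ is the sum of the $\min\{\Gamma,|S|\}$ largest values $\delta_j$, $j\in S$. Robust Bin Packing asks for a partition of $J$ into the minimum number $OPT$ of feasible sets, called bins.

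Feasibility is preserved when an item is removed or its values $b_j,\delta_j$ are decreased. A set whose peaks sum to at most 1 is feasible, and the converse holds for sets of at most $\Gamma$ items.

We may assume that all $b_j>0$. Indeed, scale the data and the capacity to integers, add $1/(2n)$ to each $b_j$ and $1/2$ to the capacity, and normalize again. The feasible sets do not change.

Write $u^+=\max\{u,0\}$. For $s\in(0,1]$ and $\lambda=(1-s)/\Gamma$, consider the nominal constraint

$$\sum_{j\in S}\big(b_j+(\delta_j-\lambda)^+\big)\le1-\Gamma\lambda .$$

With $\sigma_j=1-\Gamma\delta_j$, division by $s$ turns it into $\sum_{j\in S}a_j(s)\le1$, where

$$a_j(s)=\frac{b_j}{s}+\frac1\Gamma\Big(1-\frac{\sigma_j}{s}\Big)^+ .\tag{1}$$

We call $s$ a *type*, $a_j(s)$ the *size* of $j$ at that type, and $\sum_{j\in S}a_j(s)$ the *load* of $S$. The *canonical type* of $S$ is 1 if $|S|<\Gamma$, and otherwise the $\Gamma$-th smallest value $\sigma_j$, $j\in S$. The *scale* of item $j$ is

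$$\rho_j=\max\{|\sigma_j|,\ \Gamma b_j\}.$$

Part (a) below restates the known decomposition of a robust constraint; see Lemma 2 of [Álvarez-Miranda et al.(2013)].

**Lemma 1** *Let $s,s'\in(0,1]$.*

*(a) A set with load at most 1 at some type is feasible. Conversely, the canonical type $s_0$ of a nonempty feasible set lies in $(0,1]$, the load at $s_0$ is at most 1, and at most $\Gamma-1$ items of the set have $\sigma_j<s_0$.*

*(b) $p_j\le\max\{a_j(s),1/\Gamma\}$.*

*(c) If $s'\le s$, then $a_j(s')\le(s/s')\,a_j(s)$.*

*(d) If $s\le s'\le\rho_j$, then $a_j(s')\le2(s/s')\,a_j(s)$.*

*(e) If $\rho_j\le c$, then $b_j\le c/\Gamma$, $\ \delta_j\le(1+c)/\Gamma$ and $a_j(s)\ge(1-c/s)/\Gamma$.*

*Proof.* (a) For every $\lambda\ge0$ we have $\beta(S)\le\Gamma\lambda+\sum_{j\in S}(\delta_j-\lambda)^+$, with equality at $\lambda=(1-s_0)/\Gamma$. For a nonempty feasible set this gives $s_0\ge\sum_{j\in S}b_j>0$ and the bound on the load. The last claim follows from the definition of $s_0$.

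(b) We have $p_j\le b_j+(\delta_j-\lambda)^++\lambda=s\,a_j(s)+(1-s)/\Gamma$.

(c) By (1), $s\,a_j(s)$ is nondecreasing in $s$.

(d) If $\sigma_j\ge s'$, the two sizes are $b_j/s'$ and $b_j/s$. Otherwise $\sigma_j<\rho_j$, so $g=b_j+(-\sigma_j)^+/\Gamma$ satisfies $g\ge\rho_j/\Gamma\ge s'/\Gamma$. Then $a_j(s)\ge g/s$, while $a_j(s')\le g/s'+1/\Gamma\le2g/s'$.

(e) This follows from $|\sigma_j|\le c$ and $\Gamma b_j\le c$. ∎

For the rest of this section, fix integers $h\ge2$ and $K\ge25h^2$, put $\eta=1/K\le1/100$, and assume that

$$h=2\quad\text{or}\quad\Gamma\ge h+1.\tag{2}$$

Our target ratio is $1+1/h$.

Let $i_0$ be the least positive integer with $\eta^{2i_0}<\min_jb_j$. The *cuts* are the numbers $\eta^{2i}$, $1\le i\le i_0+K$, together with $\infty$. Their number and encoding lengths are polynomial in the input length. For cuts $c<c'$, let $J(c,c')=\{j\in J: c<\rho_j\le c'\}$.

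A *$c$-token* is an artificial item with $b=c/\Gamma$ and $\delta=(1+c)/\Gamma$. Its size at type $s$ is $(1+2c/s)/\Gamma$. By Lemma 1(e), any item of scale at most $c$ can replace a $c$-token in a feasible bin. Our subproblems are the following.

> $P(c,c',x,y)$: pack $y$ $c$-tokens, and all but at most $x$ items of $J(c,c')$, into feasible bins.

We also use one special type $*$, at which an item has size $0.4$ if its peak is at most $1/2$, and size 2 otherwise. Load at most 1 at this type also implies feasibility. The other types are called *numerical*. Let $\Sigma$ consist of $*$, $1$, the positive $\sigma_j$ and the finite cuts.

A *plan* for a subproblem is a solution in which each bin is given a type and one of two labels:

- a *loose* bin has load at most $1-3\eta$;
- a *tight* bin has a numerical type and load at most 1.

A plan with $\ell$ loose and $t$ tight bins has *weight* $\ell+(1+1/h)t$. The algorithms in the next two lemmas are not given a plan. They try polynomially many guesses and return the best valid solution found, if there is one.

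**Lemma 2** *For every fixed $M$ there is a polynomial-time algorithm with the following property. Suppose that $P(c,c',x,y)$ has a plan with types in $\Sigma$, $\ell$ loose bins and $t$ tight bins, where $\ell+t\le M$. If $x=0$, the algorithm uses at most $\ell+3t/2$ bins. If $\Gamma\ge2$, it uses at most $\ell+(1+1/h)t+1$ bins.*

*Proof.* Guess the number of bins, their labels and their types. This is the product enumeration of [Álvarez-Miranda et al.(2013)] for at most $M$ constraints. For each bin, guess also its items of size greater than $\eta/M$, of which there are fewer than $M/\eta$. Consider the correct guess.

We assign the other items to *containers*. Each bin is a container that admits the items of size at most $\eta/M$ at its type. Its capacity is $1-3\eta$ or $1$, according to its label, minus the guessed load. If $x>0$, an *omission container* of capacity $x$ admits the items of $J(c,c')$, each with size 1. With $q_{ij}>0$ the size of $j$ in container $i$ and $C_i$ the capacity, the plan satisfies

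$$\sum_iz_{ij}=1\ \ \forall j,\qquad\sum_jq_{ij}z_{ij}\le C_i\ \ \forall i,\qquad z\ge0,\tag{3}$$

where only admitted pairs have variables. Compute a solution with inclusion-wise minimal support, by trying to fix the variables to zero one at a time.

The support, viewed as a bipartite graph on items and containers, is a forest. Otherwise, take a cycle. There is a nonzero change of its variables that preserves all item equations and the loads of all its containers but one. Choose the sign so that this last load does not increase, and move until a variable vanishes. This contradicts minimality.

Call an item *split* if it has at least two neighbours. In a forest, $f\ge1$ split items whose neighbours lie among $r$ containers satisfy $2f\le f+r-1$, that is, $f\le r-1$. In particular, at most $M$ items are split.

Assign the unsplit items as $z$ prescribes. Put each split item that has a loose neighbour into such a neighbour. This adds at most $\eta$ to any load, so the bins stay feasible. Let $F$ be the set of remaining split items. Their neighbours are tight bins or the omission container. Hence $|F|\le t$, and each item of $F$ has a tight neighbour.

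If $\Gamma\ge2$, then $\Gamma\ge h$ by (2), and Lemma 1(b) shows that the items of $F$ have peaks at most $1/h$. They fit into $\lceil t/h\rceil$ new bins.

If $x=0$, each item of $F$ has two tight neighbours, which we join by an edge. The resulting graph on the tight bins is a forest, so it has a vertex cover of at most $t/2$ bins. For each bin of the cover, open a new bin of the same type. Put each item of $F$ into the new bin of an endpoint that covers its edge. These bins have load at most $\eta$. ∎

The next lemma allows any number of bins, but restricts the range of their types.

**Lemma 3** *There are an integer $C=C(h,K)\ge1$ and a polynomial-time algorithm with the following property. If $P(c,c',x,y)$ has a plan of weight $W$ whose numerical types lie in $[\eta c,\ \eta^{-2K-1}c]$, the algorithm uses at most $W+C$ bins.*

*Proof.* The first part of the proof simplifies the plan. Let $T$ consist of $*$ and the numbers $\eta c(1+\eta)^i$, $i=0,1,\dots$, that do not exceed $\min\{1,\eta^{-2K-1}c\}$. Its cardinality is bounded by a constant. Round each numerical type down to $T$. By Lemma 1(c), loose bins now have load at most $1-2\eta$ and tight bins at most $1+\eta$.

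Call a bin *regular* if it has a type in $T$ and load at most $1-2\eta$. Call it *short* if it is feasible and has at most $h$ items. Put $\theta=(1-2\eta)/h$, so that $6\eta\le\theta$ and $(h+1)\theta>1+\eta$. A tight bin has at most $h$ items of size greater than $\theta$. Let $Q$ be the set of its other items.

- If $Q$ has load at least $3\eta$, it has a subset with load in $[3\eta,\theta]$: take one item of size at least $3\eta$, or else accumulate smaller ones. Removing this subset leaves a regular bin. Any $h$ removed subsets of the same type form a regular bin.
- If $Q$ has load less than $3\eta$, removing $Q$ leaves a short bin. Any $3h$ such sets $Q$ of the same type form a regular bin.

We obtain a solution with $N_1$ regular and $N_2$ short bins, where

$$N_1+\Big(1+\frac2{3h}\Big)N_2\le W+2|T|.\tag{4}$$

The second part describes this solution by a constant number of containers. In each regular bin, round the sizes greater than $\eta$ up to multiples of $\eta^2$. This adds at most $\eta$ to the load. Call the rounded sizes *slots*, and their multiset the *pattern* of the bin. There are constantly many types and patterns, so we can guess the number of bins for each pair. We create the following containers.

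- For each type and slot value, one container admits the items of size greater than $\eta$ that round to this value. Each counts 1, and the capacity is the number of such slots.
- For each type, one container admits the items of size at most $\eta$, with their sizes. Its capacity is the sum, over the regular bins of this type, of $1-\eta$ minus the total of the pattern.
- The omission container is as in Lemma 2.

Every integral assignment that respects these capacities can be realized in the $N_1$ bins. Large items go to their slots. While a small item is unplaced, some bin of its type has load below $1-\eta$, counting all its slots, and the item fits there.

Suppose that $h\ge3$ and $N_2>0$. By (2), the peaks in a short bin sum to at most 1. Sort the items of the short bins by nonincreasing peak and cut the list into groups of $g=\lceil N_2/(2h)\rceil$ items, the last possibly smaller. There are at most $2h^2$ groups. Round each peak up to the largest one in its group. Put the items of the first group in separate bins, and let every other item take the place of the item $g$ positions before it. This gives at most $N_2+g$ bins, each with at most $h$ rounded peaks that sum to at most 1. Guess the rounded values and the number of bins for each multiset of values. For each value, add a container that admits the items with at most this peak. Each counts 1, and the capacity is the number of occurrences of the value.

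Let $D$ be a constant bound on the number of containers, and consider system (3). If $h=2$, we handle the short bins differently: for each feasible set of one or two items, we add a nonnegative variable to the equations of its items. We minimize the sum of these new variables, which is at most $N_2$ at the optimum. For the correct guess the system is feasible, and we compute a vertex, an optimal one if $h=2$.

The last part rounds this vertex. Let $n'$ be the number of items not covered by a variable of value 1. Let $f_2$ be the number of fractional variables of pairs, and $f_1$ the number of other fractional variables. The columns of these variables are linearly independent, so $f_1+f_2\le n'+D$. Each of the $n'$ items occurs in at least two of them, so $f_1+2f_2\ge2n'$. Hence $f_1\le2D$.

Give a separate bin to each item with a fractional container variable, and realize the integral assignments to containers. If $h\ge3$, this completes a solution with at most $N_1+(1+\frac1{2h})N_2+1+2D$ bins.

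If $h=2$, let $Y$ be the set of items still unassigned, and consider the graph of feasible pairs in $Y$. Summing the equations of these items gives $|Y|-\nu\le N_2$, where $\nu$ is the maximum value of a fractional matching in this graph. An optimal vertex of the fractional matching polytope consists of vertex-disjoint edges of value 1 and odd cycles with value $1/2$ on each edge [Balinski(1965)]. An uncovered item or an edge contributes 1 to $|Y|-\nu$ and needs one bin. A cycle on $2r+1$ items contributes $r+1/2$ and fits into $r+1\le\frac43(r+1/2)$ bins. So the solution has at most $N_1+\frac43N_2+2D$ bins.

In both cases, (4) proves the lemma. ∎

We now show that subproblems of these two kinds suffice.

**Lemma 4** *For every integer $H\ge1$ there are cuts $c_0<\dots<c_q=\infty$, with $c_0<\min_j\rho_j$ and $q\le6\,OPT/H+1$, and plans for subproblems $P(c_{i-1},c_i,x_i,y_i)$, $1\le i\le q$, that omit exactly $x_i$ items and have the following properties.*

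*(i) $y_1+\dots+y_i\le x_1+\dots+x_{i-1}$ for all $i$, with equality for $i=q$, and $x_q=0$. If $\Gamma=1$, all $x_i$ and $y_i$ are zero.*

*(ii) All types lie in $\Sigma$. The $i$-th plan has at most $9H$ bins, or its numerical types lie in $[\eta c_{i-1},\ \eta^{-2K-1}c_{i-1}]$.*

*(iii) The total weight is at most $(1+1/h+20\eta)\,OPT+3q$.*

*Proof.* Fix an optimal packing and give each bin its canonical type. Let $\alpha_j$ be the size of $j$ in its bin, so that $\sum_j\alpha_j\le OPT$. All these types, and all scales, are at least $\min_jb_j$.

*Choice of the cuts.* The *buffer* of a finite cut $c$ is $(\eta c,c/\eta]$. The buffers are disjoint. Hence, for some residue $r$ modulo $K$, at most $\eta\,OPT$ bins have their type in the buffer of a cut $\eta^{2i}$ with $i\equiv r$. Retain only these cuts and $\infty$. The smallest retained cut is below $\min_jb_j$, and the largest finite one is at least $\eta^{2K}$.

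An interval $(c,c']$ between consecutive retained cuts is a *cell*. Its *mass* is the number of bins with type in $(\eta c,c'/\eta]$, plus $\sum_{j\in J(c,c')}\alpha_j$. Each bin is counted at most twice, so the total mass is at most $3\,OPT$.

We group the cells into *blocks*, adding up their masses. A cell of mass greater than $H$ is a block by itself. Scan each maximal run of the other cells, and close a block when its mass reaches $H$ or the run ends. Every block is then a single cell or has mass at most $2H$. At most $3\,OPT/H$ blocks have mass at least $H$. Each other block ends a run, and there are at most $3\,OPT/H+1$ runs. This bounds the number $q$ of blocks. Their endpoints are the cuts $c_i$.

The *home* of an item is the block containing its scale. Let $A_B$ be the sum of $\alpha_j$ over the items with home $B$.

*Allocation of the bins.* Suppose that the type of a bin lies in the buffer of a cut $c$ separating two blocks. Split the bin into its items with $\rho_j\le c$ and those with $\rho_j>c$. Allocate these parts to the block just below and the block just above $c$, respectively, keeping the type. Allocate every other bin to the block containing its type.

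Let $m_B$ be the number of bins allocated to $B=(c,c']$. Their types lie in $(\eta c,c'/\eta]$. Moreover, $m_B+A_B$ is at most the mass of $B$, and $\sum_Bm_B\le(1+\eta)OPT$.

In a bin of type $s$ allocated to $(c,c']$, call an item *low* if $\rho_j\le c$ and *high* if $\rho_j>c'$. We claim that

$$c\le\eta s\ \text{ if the bin has a low item},\qquad s\le\eta c'\ \text{ if it has a high item}.\tag{5}$$

For an unsplit bin, this holds because $s$ is outside the relevant buffer. A part of a split bin has no item beyond the cut at which it was split. The other end of its block differs from this cut by a factor of at least $\eta^{-2}$, which gives (5).

*High items.* Move each high item $j$ to its home $(d,d']$, where it will be packed at type $d$. By (5), its former type satisfies $s\le\eta d$, and $d<\rho_j$. Lemma 1(d) gives $a_j(d)\le2\eta\alpha_j\le2\eta$. Pack the items arriving in a block $B$ greedily, closing a bin once its load exceeds $1/2$. This creates at most $4\eta A_B+1$ loose bins.

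*Low items.* Call an allocated bin a *host* if it has a low item, and label the other allocated bins tight. Consider a host of type $s$ in the block $(c,c']$. Its low items satisfy $\sigma_j\le c<s$, so by Lemma 1(a) there are at most $\Gamma-1$ of them. In particular, there are no hosts if $\Gamma=1$. By (5) and Lemma 1(e), a low item has size at least $(1-\eta)/\Gamma$. At the type of any host of this block, a $c$-token has size between $1/\Gamma$ and $(1+2\eta)/\Gamma$.

Suppose first that $\Gamma\ge3$, so that $\Gamma\ge h+1$. Replace all low items by $c$-tokens. Each host then has load at most $1+3\eta$. Let $k=\lceil6\eta\Gamma\rceil$. The new bins below receive the type of some host of their block.

- From a host with at least $k$ tokens, remove $k$ tokens. The host becomes loose. The tokens removed from $h$ such hosts form a loose bin, because $(6h+5)\eta\le1/(h+1)$ implies
$$\frac{hk}{\Gamma}(1+2\eta)\le\Big(6h\eta+\frac h{h+1}\Big)(1+2\eta)\le(1-5\eta)(1+2\eta)\le1-3\eta.$$
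- From a host with fewer than $k$ tokens, remove all tokens. What remains is part of an original bin, and we label it tight. The removed tokens have total size at most $6\eta(1+2\eta)\le7\eta$. Pack these bundles greedily into loose bins, closing a bin once its load exceeds $1/2$.

The $m_B$ bins of a block thus give weight at most $(1+1/h+14\eta)m_B+2$.

Suppose now that $\Gamma=2$, so that $h=2$. A host consists of one low item $j$ and a set $R$ of load at most $0.51$. A token has size at most $0.51$. We distinguish three cases.

1. If $p_j\le1/2$, return $j$ to its home and set it aside there. The set $R$ is a loose bin.
2. If $p_j>1/2$ and $R$ has an item $j'$ of size at least $0.15$, set $j'$ aside and replace $j$ by a token. The load is now at most $0.87$, so the bin is loose. Since $\{j,j'\}$ is feasible and $\Gamma=2$, we have $p_{j'}<1/2$.
3. Otherwise, replace $j$ by a token. All items of $R$ are smaller than $0.15$, so $R$ splits into two parts of load at most $0.36$. Take these hosts of a block in pairs. Each of the two parts of the first host receives one token, and the set $R$ of the second host stays alone. This gives three loose bins per pair. A host left without a partner gives two loose bins.

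In each block, pack the items set aside two at a time into loose bins of type $*$. Every host accounts for weight $3/2$, and incomplete pairs add at most 1 per block. An item returned in case 1 has $\alpha_j\ge1/4$, so these items contribute weight at most $2A_B$ to their home $B$.

*Verification.* Omit each item that was replaced by a token from the plan of its home. Tokens and omitted items are in bijection, and each token lies in a later block than the home of its item. This proves (i).

The total weight is at most

$$(1+1/h+14\eta)(1+\eta)OPT+4\eta\,OPT+3q,$$

which proves (iii).

All types used lie in $\Sigma$. The numerical types of a block $(c,c']$ lie in $(\eta c,\min\{1,c'/\eta\}]$. If the block is a cell, this is within the range stated in (ii). Any other block has mass at most $2H$, and its number of bins is at most its weight, hence at most

$$(3/2+14\eta)m_B+(2+4\eta)A_B+3\le6H+3\le9H.$$

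This proves (ii). ∎

## 3. General Result

By Lemma 4, the subproblems interact only through the number of items waiting for a token. We can therefore choose the cuts and these numbers by dynamic programming.

**Theorem 1** *For every fixed $\varepsilon>0$ there are a constant $C_\varepsilon$ and a deterministic polynomial-time algorithm for Robust Bin Packing, with $\Gamma$ part of the input, whose number of bins is at most*

$$\min\left\{\Big(\frac32+\varepsilon\Big)OPT,\ \ \Big(1+\frac{1}{\max\{2,\Gamma-1\}}+\varepsilon\Big)OPT+C_\varepsilon\right\}.$$

*Proof.* Put

$$h=\max\big\{2,\min\{\Gamma-1,\lceil2/\varepsilon\rceil\}\big\},\qquad K=\max\{25h^2,\lceil44/\varepsilon\rceil\}.$$

Then (2) holds, $22\eta\le\varepsilon/2$, and $1/h\le1/\max\{2,\Gamma-1\}+\varepsilon/2$. Take $C$ from Lemma 3, and let $H=6K(C+3)$ and $M=9H$. All these numbers are bounded in terms of $\varepsilon$ alone.

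Build an acyclic graph with nodes $(c,z)$, where $c$ is a cut and $z\in\{0,\dots,n\}$. The sources are the nodes $(c,0)$ with $c<\min_j\rho_j$, and the sink is $(\infty,0)$. Consider each node $(c,z)$, each cut $c'>c$, and all integers $0\le y\le z$ and $0\le x\le|J(c,c')|$ with $z-y+x\le n$. Run the algorithms of Lemmas 2 and 3 on $P(c,c',x,y)$. If a solution is found, add an arc from $(c,z)$ to $(c',z-y+x)$ whose length is the smallest number of bins obtained. By deleting items, we may assume that this solution omits exactly $x$ items. The graph is built in polynomial time.

A path from a source to the sink yields a packing. Follow the path, maintaining at node $(c,z)$ a list of $z$ waiting items, all of scale at most $c$. On the next arc, replace its $y$ tokens by waiting items, which preserves feasibility by Lemma 1(e). Then add its $x$ omitted items to the list. At the sink the list is empty and all items are packed. We return the packing of a shortest path.

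By Lemma 4(i) and (ii), the subproblems of that lemma form such a path. Lemmas 2 and 3 show that each of its arcs is no longer than the weight of its plan plus $C$. For $\Gamma=1$, this uses the case $x=0$ of Lemma 2 and $h=2$. The path thus has length at most

$$\Big(1+\frac1h+20\eta\Big)OPT+(C+3)\Big(\frac{6\,OPT}{H}+1\Big)=\Big(1+\frac1h+21\eta\Big)OPT+C+3.$$

This proves the second bound.

If $OPT\ge K(C+3)$, the last expression is at most $(3/2+22\eta)OPT$. Otherwise $OPT\le M$. The optimal packing, with canonical types and all bins tight, is then a plan for an arc with $x=y=0$ from a source to the sink. By Lemma 2, this arc has length at most $\frac32OPT$. This proves the first bound. ∎

We complete the picture with lower bounds. The first is inherited from the nominal problem. The second gives, for every $\Gamma$, an explicit form of the asymptotic hardness shown for $\Gamma=1$ in [Bougeret et al.(2022)].

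**Theorem 2** *Fix an integer $\Gamma\ge1$ and assume P ≠ NP. No polynomial-time algorithm for Robust Bin Packing has ratio below $3/2$. Moreover, for constants $\alpha<1+1/(2\Gamma)$ and $C'$, none always uses at most $\alpha\,OPT+C'$ bins.*

*Proof.* With all $\delta_j=0$, deciding whether two bins suffice contains the NP-complete Partition problem [Garey and Johnson(1979)]. This proves the first claim.

For the second, take a Partition instance with $k_0$ positive integers of sum $2V$. Choose the least $k\ge\max\{k_0,4\Gamma\}$ with $k\equiv1\pmod\Gamma$, and pad the instance with zeros to numbers $v_1,\dots,v_{2k}$. A yes-instance now has a subset of exactly $k$ numbers with sum $V$. Put

$$\Lambda=3\Gamma V,\qquad w_j=\Lambda+v_j,\qquad U=k\Lambda+V.$$

Then $\sum_jw_j=2U$ and $w_j/U\le2/k\le1/(2\Gamma)$. Write $w(S)$ and $v(S)$ for sums over $S$. We claim that

$$\Gamma\,w(S)=uU\ \text{ for some }u\in\{1,\dots,\Gamma\}\quad\Longrightarrow\quad v(S)=V.\tag{6}$$

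Indeed, the hypothesis reads $(\Gamma|S|-uk)\Lambda=uV-\Gamma v(S)$. The right side is smaller than $\Lambda$ in absolute value, so both sides vanish. Since $k$ and $\Gamma$ are coprime, $u=\Gamma$, and (6) follows.

Let $\zeta=1/(2\Gamma U)$, and fix $N$ with $2\alpha N+C'<(2+1/\Gamma)N$. For $i=1,\dots,N$, create a *copy* of $2k$ items with

$$b_{ij}=\zeta^iw_j/U,\qquad\delta_{ij}=(1-\zeta^i)/\Gamma.$$

Then $\sigma_{ij}=\zeta^i$, and item $(i,j)$ has size $w_j/U$ at type $\zeta^i$. A yes-instance therefore has $OPT\le2N$.

Consider any packing for a no-instance. The canonical type of a bin is $\zeta^i$ for some $0\le i\le N$, which we call its *level*. A bin of level $i$ contains no item of an earlier copy, since its size would be at least $1/(\zeta U)>1$. By Lemma 1(a), it contains $r\le\Gamma-1$ items of later copies, called *guests*. Each guest has size at least $(1-\zeta)/\Gamma$.

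Let $i\ge1$, and let $S$ index the items of copy $i$ in such a bin. Its load is at most 1, so $\Gamma w(S)+rU\le\Gamma U+r\zeta U$. Since $r\zeta U<1$, integrality gives $\Gamma w(S)\le(\Gamma-r)U$. Equality is excluded by (6). Hence

$$w(S)/U+r/\Gamma<1.\tag{7}$$

Let $n_i$ be the number of bins of level $i$ and $r_i$ their total number of guests. Let $e_i$ be the number of items of copy $i$ that are guests. For $i\ge1$, summing (7) over the bins of level $i$ gives

$$n_i+\frac{e_i-r_i}{\Gamma}\ge2+\frac{e_i}{2\Gamma},$$

with strict inequality if $n_i>0$. If $n_i=0$, then $e_i>0$. In either case the left side exceeds 2. Being a multiple of $1/\Gamma$, it is at least $2+1/\Gamma$.

Finally, $n_0\ge r_0/\Gamma$ and $\sum_{i\ge1}e_i=\sum_{i\ge0}r_i$. Summing over the levels shows that the packing has at least $(2+1/\Gamma)N$ bins. By the choice of $N$, the supposed algorithm would decide Partition. ∎

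If P ≠ NP, the infimum of the polynomially achievable absolute ratios is therefore $3/2$ for every $\Gamma$. The asymptotic infimum is $3/2$ for $\Gamma=1$, and lies between $1+1/(2\Gamma)$ and $1+1/\max\{2,\Gamma-1\}$ in general. We have not determined its exact value for $\Gamma\ge2$, nor whether the ratio $3/2$ itself can be attained.

## References

[Álvarez-Miranda et al.(2013)] E. Álvarez-Miranda, I. Ljubić and P. Toth. A note on the Bertsimas & Sim algorithm for robust combinatorial optimization problems. *4OR*, 11, 2013.

[Balinski(1965)] M. L. Balinski. Integer programming: methods, uses, computation. *Management Science*, 12, 1965.

[Bansal et al.(2009)] N. Bansal, Z. Liu and A. Sankar. Bin-packing with fragile objects and frequency allocation in cellular networks. *Wireless Networks*, 15, 2009.

[Bansal et al.(2016)] N. Bansal, M. Eliáš and A. Khan. Improved approximation for vector bin packing. In *Proceedings of SODA*, 2016.

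[Bertsimas and Sim(2003)] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

[Bougeret et al.(2021)] M. Bougeret, K. Jansen, M. Poss and L. Rohwedder. Approximation results for makespan minimization with budgeted uncertainty. *Theory of Computing Systems*, 65, 2021.

[Bougeret et al.(2022)] M. Bougeret, G. Dósa, N. Goldberg and M. Poss. Constant-ratio approximation for robust bin packing with budgeted uncertainty. *SIAM Journal on Discrete Mathematics*, 36, 2022.

[Fernandez de la Vega and Lueker(1981)] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1, 1981.

[Garey and Johnson(1979)] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[Hochbaum and Maass(1985)] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32, 1985.

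[Lenstra et al.(1990)] J. K. Lenstra, D. B. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46, 1990.

[Song et al.(2018)] G. Song, D. Kowalczyk and R. Leus. The robust machine availability problem: bin packing under uncertainty. *IISE Transactions*, 50, 2018.
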